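# Sensing diversity with quality feedback in high dimension: the exact trade-off for an isotropic Gauss–Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tracks an isotropic $d$-dimensional Gauss–Markov process using $N$ sensor nodes that share a few collision channels. In each slot, every node can measure the process at a fixed SNR along its own independent, uniformly random direction. The expected number of activations in each slot is bounded. We determine the least mean squared error (MSE) when $d\to\infty$, the correlation time is proportional to $d$, and $(2/d)\log N\to\rho$. It is the value of a convex variational problem with an explicit water-filling solution. The lower bound holds even for schedulers that know all future directions, and a causal rule based on one quadratic score attains it. Decentralized operation costs exactly the throughput lost to collisions. Subexponentially many nodes give no limiting gain over blind activation, and for large $\rho$ the excess over an ideal network is an explicit constant times $e^{-\rho}$. For subexponential $N\to\infty$, with all channels scheduled, we also find the exact first-order gain, which is of order $\sqrt{(\log N)/d}$. Feedback of $o(d)$ bits per slot, such as the quantized trace of the error covariance, recovers a vanishing fraction of that gain.

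## I. Introduction

A wireless sensor network usually contains far more sensor nodes (SNs) than its channels and batteries allow to report at once. Michelusi and Mitra [1], [2] showed how a fusion center (FC) can exploit this surplus when it tracks a scalar Gauss–Markov process. The FC feeds back its estimation quality, and only the SNs with the best local accuracy activate. They call the resulting benefit *sensing diversity*. In their coordinated scheme, the MSE gap to an ideal network decays exponentially in the number of SNs [1, Thm. 3]. For vector processes they suggest feeding back the error covariance or its trace [1, Remark 1], but they do not analyze that case.

The vector case raises a new difficulty, because no SN is best on its own. The worth of a measurement depends on how its direction lies relative to the error covariance, and every measurement rotates that covariance. One then wants to know how large the network must be, which SNs should activate, and what the FC must feed back.

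We answer these questions for an isotropic process of large dimension $d$, with correlation time proportional to $d$. We assume i.i.d. uniform sensing directions, a fixed SNR and a per-slot activation budget.

- Theorems 1 and 2 give the optimal limiting MSE as an explicit function of $(\log N)/d$, for both coordinated and decentralized schemes, together with a policy that attains it.
- Corollary 1 shows that the gap to an ideal network is of order $N^{-2/d}$ when $(\log N)/d$ is large.
- Theorem 3 treats subexponential networks with all channels scheduled. It gives the exact leading gain and shows that trace feedback cannot obtain it.

Exact scheduling results are known mainly for scalar processes, notably the threshold theorem of Dance and Silander [3]. For vector processes with raw measurements, thresholds can fail to be optimal [4]. Available tools include convex relaxation in continuous time [5], guarantees for greedy selection [6], and concentration bounds for random selection [7]. The closest works use random matrices. Vakili and Hassibi [8] study the spectrum of random Riccati recursions without selection, and [9] studies static selection based on channel statistics only. Exponentially many random candidates also appear in limited-feedback precoding [10], which is a one-shot problem. Here the optimization runs over all adaptive selection rules, and we know of no earlier determination of this optimum.

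Several ingredients come from elsewhere: the Markov–Krein formula for interlacing spectra [11], the reversed relative entropy as the large-deviation cost of a spectral measure [12], and the Cauchy law for boundary values of resolvents [13]. The function $\sigma$ in Appendix A is, up to a linear term, the Lagrangian of Shlyakhtenko and Tao [14], which Johnston and Prochno [15] identified with the surface tension of the bead model. We derive the inequality we need for it directly. The device of a virtual filter is borrowed from [1].

Section II explains the mechanism informally. Section III gives the model, Section IV the results, and Section V the conclusions. The proofs are in the appendices.

## II. Motivation

Let the process have time-correlation parameter $\alpha$, and suppose that the FC receives $r$ scalar measurements per slot at SNR $S$. The parameter $\kappa=d(1-\alpha)/r$ measures how much the process changes while $d$ measurements are collected.

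In an ideal network every direction is available, and the FC can measure the coordinates cyclically. For large $d$, each error variance then moves between two levels $0<v_-<v_+<1$. These levels and the resulting MSE are given by

$$\frac1{v_-}-\frac1{v_+}=S,\qquad 1-v_+=e^{-\kappa}(1-v_-),\qquad M_\infty=1-\frac{v_+-v_-}{\kappa}.\tag{1}$$

For a general schedule, consider the eigenvalues of the error covariance. Prediction moves them upward at a speed proportional to $1-v$. A measurement moves them downward and, by interlacing, carries at most one of them across a given level $v$. Let $\xi(v)\in[0,1]$ be the fraction of measurements that do so. In steady state the two flows balance, so the eigenvalue density is $\xi(v)/(\kappa(1-v))$.

The cyclic schedule has $\xi=1$ on $[v_-,v_+]$. Keeping $\xi$ near one requires directions that are unusually well aligned with the covariance. We will show that a profile $\xi$ costs $\frac d2\mathcal I(\xi)$ nats of selection per measurement, for an explicit functional $\mathcal I$. A choice among $N$ SNs supplies $\log N$ nats.

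## III. System Model and Optimization Problem

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. Logarithms are natural.

### A. Sensing and transmission to FC

The process $X_k\in\mathbb R^d$ obeys

$$X_{k+1}=\sqrt\alpha X_k+Z_k,\qquad X_0\sim\mathcal N(0,I),\quad Z_k\sim\mathcal N(0,(1-\alpha)I).\tag{2}$$

The accuracy state of SN $n$ in slot $k$ is a unit vector $u_{n,k}$ known to that SN. These vectors are uniform on the sphere and independent across SNs and slots. An active SN observes $u_{n,k}^\top X_k$ in Gaussian noise of variance $1/S$ and transmits on one of $B\le N$ channels. The initial state, the noises and the directions are mutually independent.

A packet is delivered if it is alone on its channel, and the FC then also learns its direction. Activation does not depend on measured values.

### B. MMSE estimator at the FC

Let the columns of $H_k$ be the $R_k\le B$ directions delivered in slot $k$. The prior and posterior covariances satisfy $V_0=I$ and

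$$\hat V_k=(V_k^{-1}+SH_kH_k^\top)^{-1},\qquad V_{k+1}=\alpha\hat V_k+(1-\alpha)I.\tag{3}$$

Put $J_k=V_k^{-1}\succeq I$. Prediction acts on information matrices by $\Phi(J)=JA_J^{-1}$, where $A_J=\alpha I+(1-\alpha)J$. Since $\Phi(J)-\Phi(J')=\alpha A_J^{-1}(J-J')A_{J'}^{-1}$, we have for $J,J'\succeq I$

$$\|\Phi(J)-\Phi(J')\|_1\le\alpha\|J-J'\|_1,\qquad\|J^{-1}-J'^{-1}\|_1\le\|J-J'\|_1.\tag{4}$$

### C. FC instruction policy

In every slot, the expected number of activations given the past must be at most $\epsilon\in(0,B]$. We consider the two architectures of [1].

1. *Coordinated scheme.* The FC sees all current directions and schedules at most $B$ SNs on distinct channels.
2. *Decentralized scheme.* The FC broadcasts a function $q_k$, chosen from the past. SN $n$ activates with probability $q_k(u_{n,k})$ and picks a channel uniformly at random.

A decentralized scheme with mean activation probability $q\le\epsilon/N$ delivers $Nq(1-q/B)^{N-1}$ packets on average. This is increasing in $q$ on that range, so the largest delivery rates are

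$$r_{\rm C}=\epsilon,\qquad r_{\rm D}=\epsilon\Big(1-\frac{\epsilon}{BN}\Big)^{N-1}.\tag{5}$$

Our lower bound covers a wider class. A *rate-$r$ scheme* is any rule that delivers measurements from $R_k\le B$ distinct SNs in slot $k$, with $\mathbb E[R_k\mid H_0,\dots,H_{k-1}]\le r$. It may be randomized and may use all past, present and future directions.

### D. Performance metric and asymptotic regime

For a scheme $\delta$, let $M_\delta^T=\frac1{Td}\sum_{k<T}\mathbb E\operatorname{tr}\hat V_k$. Its lower and upper limits as $T\to\infty$ are $\underline M_\delta$ and $\bar M_\delta$. We fix $S,B,\epsilon$, take $r=r_{\rm C}$ or $r=r_{\rm D}$, and let

$$d\to\infty,\qquad\frac{d(1-\alpha)}r\to\kappa\in(0,\infty),\qquad\frac{2\log N}d\to\rho\in[0,\infty).\tag{6}$$

The goal is the least MSE in this limit.

## IV. Analysis

For $v\in(0,1)$, define

$$m(dv)=\frac{dv}{\kappa(1-v)},\qquad s(v)=\frac{\kappa(1-v)}{Sv^2},\qquad U(v)=\frac\kappa2-\frac\kappa v-\log s(v).$$

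Let $\phi(t)=t\log\frac{\pi t}{\sin\pi t}$, with $\phi(0)=0$ and $\phi(1)=\infty$. A *profile* is a measurable $\xi:(0,1)\to[0,1]$ with $\int\xi\,dm=1$ and $\int s\xi\,dm\le1$. Set

$$M(\xi)=\int v\,\xi\,dm,\qquad\mathcal I(\xi)=\int\big[\phi(\xi)+U\xi\big]dm,\qquad M^*(\rho)=\inf_{\mathcal I(\xi)\le\rho}M(\xi).\tag{7}$$

The functional $\mathcal I$ is well defined because $\phi\ge0$ and $U\ge-C(1+s)$ for a constant $C$.

### A. Lower bound

**Theorem 1.** *Under (6), every sequence of rate-$r$ schemes satisfies $\liminf_{d\to\infty}\underline M_\delta\ge M^*(\rho)$.*

*Proof:* See Appendix A. ∎

Problem (7) can be solved explicitly. Let $\psi$ be the inverse of $\phi':[0,1)\to[0,\infty)$, extended by zero to negative arguments.

**Proposition 1.** *For each $\lambda\ge0$ there is a unique $(a,b)\in\mathbb R\times(0,\infty)$ such that*

$$\xi_\lambda(v)=\psi\big(-U(v)-\lambda v-a-bs(v)\big)\tag{8}$$

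*satisfies $\int\xi_\lambda\,dm=\int s\xi_\lambda\,dm=1$. This profile is Hölder continuous and bounded away from one. Its support is a compact interval in $(0,1)$, inside which it is positive and smooth. Moreover,*

$$\frac{dM(\xi_\lambda)}{d\lambda}=-c_\lambda^2,\qquad\frac{d\mathcal I(\xi_\lambda)}{d\lambda}=\lambda c_\lambda^2,\qquad c_\lambda^2=\min_{a',b'}\int_{\xi_\lambda>0}\frac{(v+a'+b's)^2}{\phi''(\xi_\lambda)}\,dm,\tag{9}$$

*where $c_\lambda>0$ is continuous in $\lambda$. For every $\rho\ge0$, exactly one $\lambda$ has $\mathcal I(\xi_\lambda)=\rho$, and $M^*(\rho)=M(\xi_\lambda)$.*

*Proof:* See Appendix B. ∎

### B. Optimal coordinated and decentralized schemes

Take the $\lambda$ that corresponds to $\rho$, and pass to the variable $x=1/v$. Put

$$f(x)=\xi_\lambda(1/x),\qquad h(x)=\kappa x(x-1),\qquad p=f/h.$$

Then $\int f\,dx=S$, and $p$ is a probability density on an interval $[x_-,x_+]\subset(1,\infty)$. Let $x_i$ be its $i/d$-quantile. On this interval define the positive continuous weight

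$$w(x)=\frac{h(x)}S\,\frac{\sin\pi f(x)}{\pi f(x)}\,\exp\Big(\mathrm{p.v.}\!\int\frac{f(y)}{y-x}\,dy\Big).\tag{10}$$

**Spectral score policy (SSP).** Fix $\tau\in(0,1]$ and divide time into blocks of $L=\lceil\tau d/r\rceil$ slots. The FC keeps a virtual information matrix $\tilde J$ with eigenvalues $x_1,\dots,x_d$ and arbitrary initial eigenvectors. During a block, the score of a direction is

$$\omega(u)=u^\top W^{-1}u,\qquad W=w(\tilde J).$$

Ties are broken by independent randomization.

- *Decentralized version.* The FC broadcasts $W$. An SN activates if its score lies in the lowest $\epsilon/N$ fraction of the score distribution.
- *Coordinated version.* Form $B$ disjoint groups of $\lfloor N/B\rfloor$ SNs. In each slot, independently with probability $\epsilon/B$, each group activates its SN of lowest score.

At the end of the block, the FC runs (3) from $\tilde J$ with the delivered directions and obtains an information matrix $J^\circ$. The next $\tilde J$ is $J^\circ$ with its ordered eigenvalues reset to $x_1,\dots,x_d$. Estimation itself uses the true Kalman filter.

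**Theorem 2.** *Under (6), if $\tau\to0$ slowly enough, SSP satisfies $\bar M_\delta\to M^*(\rho)$. This holds for the coordinated version with $r=r_{\rm C}$ and for the decentralized version with $r=r_{\rm D}$. Hence $M^*(\rho)$, with the corresponding $\kappa$, is the optimal limiting MSE of each architecture.*

*Proof:* See Appendix C. ∎

Knowledge of future directions therefore has no limiting value. When $N\to\infty$, decentralization multiplies $\kappa$ by $e^{\epsilon/B}$ and leaves $\rho$ unchanged.

To describe the ends of the trade-off, let

$$Q(v)=v_+-v-(v_+-v_-)\frac{s(v)-s(v_+)}{s(v_-)-s(v_+)},\qquad C_\infty=\exp\int_{v_-}^{v_+}(U+\log Q)\,dm.$$

**Corollary 1.** *Blind activation, which ignores the directions, attains $M^*(0)$. With $q(t)=\kappa t(t+1)/S$,*

$$\log\big(1+SM^*(0)\big)=\min_{t>0}\big\{\kappa t+q(t)-1-\log q(t)\big\}.\tag{11}$$

*Furthermore,*

$$M^*(\rho)=M^*(0)-(c_0+o(1))\sqrt{2\rho}\qquad(\rho\to0),\tag{12}$$

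$$M^*(\rho)=M_\infty+(C_\infty+o(1))\,e^{-\rho}\qquad(\rho\to\infty).\tag{13}$$

*Proof:* See Appendix B. ∎

By (13), coming within a small $\Delta$ of the ideal network takes about $(C_\infty/\Delta)^{d/2}$ SNs. To see the size of the whole effect, let $S\to\infty$ and then $\kappa\to0$. Then (11) gives $M^*(0)\sim e\kappa/4$ and (1) gives $M_\infty\sim\kappa/2$. In this limit, unlimited diversity lowers the MSE by about 26%.

### C. Subexponential networks and the cost of feedback

For networks of polynomial size, $\rho=0$ and the gain vanishes in the limit. The next theorem finds its leading term.

We say that a scheme uses *$\ell$-bit feedback* if the FC sends an $\ell$-bit function of the past before each slot, and the selection depends only on the messages sent so far, all current directions, and fresh randomization.

**Theorem 3.** *Assume (6) with $r=\epsilon=B$, $N\to\infty$ and $\log N=o(d)$. Consider causal coordinated schemes that deliver $B$ measurements in every slot, and let $\bar M_{\rm blind}$ be the MSE of blind selection.*

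*(i) The best such scheme achieves*

$$\inf_\delta\bar M_\delta=\bar M_{\rm blind}-(2c_0+o(1))\sqrt{\frac{\log N}d}.$$

*(ii) With $\ell$-bit feedback and $\ell=o(d)$, every such scheme has $\underline M_\delta\ge\bar M_{\rm blind}-o\big(\sqrt{(\log N)/d}\big)$.*

*Proof:* See Appendix D. ∎

Part (ii) applies to feedback of the trace quantized to $o(d)$ bits, even if the SNs pool their current directions. For comparison, SSP broadcasts one matrix per block, or $O(d/\tau)$ real numbers per slot.

## V. Conclusions

We have determined the limiting trade-off between network size and MSE for a high-dimensional isotropic process. A quadratic score built from covariance feedback is asymptotically optimal, with or without coordination. Any fixed gain requires a network that is exponentially large in the dimension.

The results assume i.i.d. uniform directions, a fixed SNR and a budget in every slot. They do not cover anisotropic dynamics, directions that persist over time, or long-term budgets that permit bursts.

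## Appendix A: Proof of Theorem 1

Pass to a subsequence along which $\underline M_\delta$ tends to its lower limit. For each $d$, choose $T\ge d^2$ with $M_\delta^T\le\underline M_\delta+1/d$.

**Step 1: equalizing the rate.** Add $B$ auxiliary SNs with independent uniform directions. Let $r_k=\mathbb E[R_k\mid H_0,\dots,H_{k-1}]$. Whenever $r_k<r$, use independent randomization to fill the $B-R_k$ free places with auxiliary measurements, with probability $(r-r_k)/(B-r_k)$. The original selections are unchanged, and the MSE can only decrease. We may therefore assume $\mathbb E[R_k\mid V_k]=r$, with $N+B$ SNs.

Process the measurements of each slot one at a time. Call $V\mapsto V^+=(V^{-1}+Suu^\top)^{-1}$ an *update*. The expected number of updates is $rT$. All eigenvalues that occur lie between $(BS+1/(1-\alpha))^{-1}$ and $1$.

**Step 2: selection limits alignment.** Cover this range by the cells $(e^{-(j+1)/\sqrt d},e^{-j/\sqrt d}]$, of which $K=O(\sqrt d\log d)$ are needed. Let $d_j$ count the eigenvalues of $V$ in cell $j$, and let $p_j$ be the squared norm of the projection of $u$ on their eigenspace. Summing over nonempty cells, put

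$$D(V,u)=\sum_j\frac{d_j}d\log\frac{d_j}{d\,p_j}\ge0.$$

For uniform $u$, the vector $(p_j)$ is Dirichlet with parameters $d_j/2$. Hence, for $\theta\in(0,1)$,

$$\log\mathbb E\,e^{\theta dD/2}=\sum_jg_\theta(d_j/2)-g_\theta(d/2),\qquad g_\theta(t)=\log\frac{t^{\theta t}\,\Gamma((1-\theta)t)}{\Gamma(t)}.$$

By Stirling's formula, $g_\theta(t)$ is a constant multiple of $t$ plus a function bounded on $t\ge1/2$. The linear terms cancel, so the expression is at most $C_\theta K$.

A *schedule* lists, for each slot, at most $B$ distinct SNs in order. Along a fixed schedule with $n$ entries, each direction is independent of the covariance it updates. Thus $\mathbb E\exp(\frac{\theta d}2\sum D)\le e^{nC_\theta K}$. Also, the sum of $(N+B)^{-n}$ over all schedules is at most $(B+1)^T$. The realized schedule, however it is chosen, therefore satisfies

$$\mathbb E\exp\Big(\frac{\theta d}2\sum D-n\log(N+B)-nC_\theta K\Big)\le(B+1)^T.$$

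Apply Jensen's inequality, use $\mathbb En=rT$, and let $d\to\infty$ and then $\theta\to1$. This gives

$$\limsup_{d\to\infty}\frac1{rT}\,\mathbb E\sum_{\rm updates}D\le\rho.\tag{14}$$

**Step 3: one update.** Let $v_i$ and $v_i^+$ be the ordered eigenvalues of $V$ and $V^+$, and let $\mu_V=\frac1d\sum\delta_{v_i}$. By interlacing, the intervals $(v_i^+,v_i]$ are disjoint. Let $\chi$ be the indicator of their union, so that for smooth $g$

$$\operatorname{tr}g(V)-\operatorname{tr}g(V^+)=\int g'\chi\,dv.\tag{15}$$

Fix $\eta>0$. A subscript $\eta$ denotes convolution with $P_\eta(y)=\eta/(\pi(y^2+\eta^2))$. Define $\ell_\eta(t)=\frac12\log(t^2+4\eta^2)$ and

$$\sigma(p,t)=p\log\frac{\pi p}{\sin\pi t},\qquad\mathcal E(V)=\frac1{2d}\sum_{i,j}\ell_\eta(v_i-v_j)-\log\det V.$$

We claim that, uniformly over updates as $d\to\infty$,

$$D(V,u)\ge\int_{\mathbb R}\sigma(\mu_{V,\eta},\chi_\eta)\,dy+\int\log(Sv^2)\,d\mu_V+\mathcal E(V)-\mathcal E(V^+)-o(1).\tag{16}$$

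Write $V^+=V-\beta Vuu^\top V$, where $\beta=S/(1+Su^\top Vu)=S\det V^+/\det V$. Let $u_i$ be the coordinates of $u$ in the eigenbasis of $V$, and put $\nu=\beta\sum v_i^2u_i^2\delta_{v_i}$.

Within a cell, $v^2P_\eta(y-v)$ varies by a factor of at most $e^{(2+1/\eta)/\sqrt d}$. With $j(i)$ the cell of $v_i$, it follows that

$$\nu_\eta(y)\ge e^{-o(1)}\beta\sum_iv_i^2\,\frac{p_{j(i)}}{d_{j(i)}}\,P_\eta(y-v_i).$$

Applying the log-sum inequality at each $y$ and integrating gives

$$\int\mu_{V,\eta}\log\frac{\mu_{V,\eta}}{\nu_\eta}\,dy\le D-\int\log(\beta v^2)\,d\mu_V+o(1).\tag{17}$$

The determinant lemma and (15) give, for $z=y+\mathrm i\eta$,

$$1-\int\frac{\nu(dv)}{v-z}=\frac{\det(V^+-z)}{\det(V-z)}=\exp\Big(-\int\frac{\chi(v)\,dv}{v-z}\Big).$$

Taking imaginary parts,

$$\pi\nu_\eta=e^{-\mathcal H}\sin\pi\chi_\eta,\qquad\mathcal H(y)=\int\frac{(v-y)\chi(v)}{(v-y)^2+\eta^2}\,dv.$$

The left side of (17) thus equals $\int\sigma(\mu_{V,\eta},\chi_\eta)+\int\mu_{V,\eta}\mathcal H$. By the semigroup property of $P_\eta$,

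$$\int\mu_{V,\eta}\mathcal H\,dy=\iint\ell_\eta'(v-v')\chi(v)\,dv\,\mu_V(dv').$$

By (15), the update lowers the double sum in $\mathcal E$ by this same quantity plus $\frac1{2d}\iint\ell_\eta''(v-v')\chi(v)\chi(v')\,dv\,dv'$. The last term is $O(1/(d\eta^2))$. Substituting $\beta=S\det V^+/\det V$ proves (16).

**Step 4: the limiting profile.** Define

$$\bar\mu=\frac1T\sum_{k<T}\mathbb E\mu_{V_k},\qquad\bar\chi=\frac1{rT}\,\mathbb E\sum_{\rm updates}\chi.$$

Along a further subsequence, $\bar\mu\to\mu$ weakly on $[0,1]$ and $\bar\chi\to\xi$ weak-* in $L^\infty$, with $0\le\xi\le1$.

Each update changes $\int g\,d\mu_V$ by $O(1/d)$ when $g$ is smooth, $\log v$ or $1/v$. Since $\mathbb E[R_k\mid V_k]=r$, averages of these integrals over updates and over slots differ by $O(1/d)$. Likewise, the MSE tends to $\int v\,d\mu$.

Sum (15) over all updates, for a polynomial $g$. Up to a boundary term $O(d)$, the total equals the increase of $\operatorname{tr}g$ caused by prediction. In slot $k$ that increase is $d(1-\alpha)\int(1-v)g'\,d\mu_{V_k}+O(1/d)$. Hence

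$$\xi(v)\,dv=\kappa(1-v)\,\mu(dv).\tag{18}$$

Each update raises $\operatorname{tr}V^{-1}$ by $S$. Prediction lowers it by at least $d(1-\alpha)\int(1-v)v^{-2}d\mu_{V_{k+1}}$, and it never falls below its initial value $d$. So $\int s\,d\bar\mu\le1+o(1)$. Consequently $\int s\,d\mu\le1$, and $1/v$ and $\log v$ are uniformly integrable under the measures $\bar\mu$.

**Step 5: averaging (16).** We have $|\mathcal E|=O_\eta(d\log d)$ and

$$\mathcal E(V_{k+1})-\mathcal E(\hat V_k)\ge\frac d2\log\alpha-(1-\alpha)\operatorname{tr}(\hat V_k^{-1}-I).$$

By telescoping, the average of $\mathcal E(V)-\mathcal E(V^+)$ over updates is at least $\kappa/2-\kappa\int v^{-1}d\mu-o(1)$.

The function $\sigma$ is convex on $(0,\infty)\times(0,1)$, because $\sigma_{pp}=1/p$ and its Hessian has determinant $\pi^2$. Also $\sigma(p,t)-p+t\ge0$, since $\sin\pi t\le\pi t$. Average (16), apply Jensen's inequality, and apply Fatou's lemma to this nonnegative function. With (14), we obtain for every $\eta>0$

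$$\rho\ge\int_{\mathbb R}\sigma(\mu_\eta,\xi_\eta)\,dy+\int\Big(\log(Sv^2)+\frac\kappa2-\frac\kappa v\Big)d\mu.\tag{19}$$

If $\mu$ had an atom at $1$, the bound $\sigma(p,t)\ge p\log(\pi p)$ on $|y-1|\le\eta$ would make the first integral diverge as $\eta\to0$. So (18) gives $\mu=\xi m$, and $\xi$ is a profile.

As $\eta\to0$, $\mu_\eta$ and $\xi_\eta$ converge almost everywhere to the density of $\mu$ and to $\xi$. Fatou's lemma, applied again to $\sigma(p,t)-p+t$, turns (19) into $\rho\ge\mathcal I(\xi)$. The limiting MSE is $M(\xi)\ge M^*(\rho)$. ∎

## Appendix B: Proofs of Proposition 1 and Corollary 1

**Step 1: the multipliers.** The product formula for the sine gives $\phi(t)=\sum_{n\ge1}\zeta(2n)t^{2n+1}/n$. So $\phi$ is strictly convex, $\psi$ is smooth on $(0,\infty)$, and $\psi'(y)=O(y^{-1/2})$ near zero. Put

$$\Psi(y)=\max_{0\le t\le1}\{ty-\phi(t)\},\qquad y=-U-\lambda v-a-bs,\qquad\mathcal L(a,b)=a+b+\int\Psi(y)\,dm.$$

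Then $\Psi'=\psi$, and $\mathcal L$ is convex and lower semicontinuous. In the variable $x=1/v$, we have $m=dx/h(x)$ and

$$y=\log h(x)+\kappa x-\lambda/x-bh(x)/S+\text{const}.$$

If $b\le0$, then $\mathcal L=\infty$, because $\Psi(y)\ge y/2-\phi(1/2)$. If $b>0$, then $y$ is strictly concave in $x$ and tends to $-\infty$ at both ends of $(1,\infty)$. In that case $\mathcal L$ is finite and differentiable. The set $\{y>0\}$ is then empty or an interval whose endpoints are simple zeros of $y$.

For any $A_1,A_2>0$, some compact interval has $\int dm=2A_1$ and $\int s\,dm=2A_2$. Taking $t=1/2$ on it and $t=0$ elsewhere gives $\mathcal L\ge a(1-A_1)+b(1-A_2)-C$. The choices $A_1,A_2\in\{1/2,3/2\}$ show that $\mathcal L$ is coercive.

Hence $\mathcal L$ has a minimizer with $b>0$. Its stationarity conditions are the two constraints on $\xi_\lambda=\psi(y)$, and the stated regularity follows. Integrating $\phi(\xi)\ge y\xi-\Psi(y)$ shows that every profile satisfies $\mathcal I(\xi)+\lambda M(\xi)\ge-\mathcal L(a,b)$, with equality for $\xi_\lambda$. Thus $\xi_\lambda$ minimizes $\mathcal I+\lambda M$.

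Near the minimizer, $\mathcal L$ is $C^2$ in $(a,b,\lambda)$, as one sees by using $y$ as the integration variable near its two zeros. Its Hessian is the Gram matrix of $1,s,v$ in $L^2(\psi'(y)m)$, which is positive definite. This gives uniqueness. The implicit function theorem gives the first identity in (9), with $c_\lambda^2$ the Schur complement. The envelope identity $(\mathcal I+\lambda M)'=M$ gives the second.

**Step 2: the weight.** For any $\lambda\ge0$, define $f,p,w$ as in Section IV-B, and let $F(z)=\exp\int\frac{f(y)}{y-z}dy$. Since $f$ is Hölder continuous, $F$ extends continuously to $[x_-,x_+]$ from either side. By (10), $\operatorname{Im}F(x+\mathrm i0)=\pi Sw(x)p(x)$. Cauchy's formula and the expansion at infinity then give

$$F(z)=1+S\int\frac{w(y)p(y)}{y-z}\,dy,\qquad\int wp\,dx=1,\qquad\arg F(x+\mathrm i0)=\pi f(x).\tag{20}$$

By symmetrization,

$$\mathrm{p.v.}\!\iint\frac{p(x)f(y)}{y-x}=\frac12\iint p(x)p(y)\frac{h(y)-h(x)}{y-x}=\kappa\int\Big(x-\frac12\Big)p\,dx.$$

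Taking logarithms in (10) therefore yields

$$-\int p\log w\,dx=\mathcal I(\xi_\lambda).\tag{21}$$

By Jensen's inequality, $\mathcal I(\xi_\lambda)\ge0$, with equality only if $w\equiv1$. Appendix A, applied with $N=B$, produces a profile with $\mathcal I\le0$. Since $\xi_0$ minimizes $\mathcal I$, we get $\mathcal I(\xi_0)=0$ and $w\equiv1$ for $\lambda=0$. In that case SSP is blind activation, so the first assertion of Corollary 1 is the case $\rho=0$ of Theorem 2.

**Step 3: profiles near the ideal one.** By (1), $\xi_\infty=1_{[v_-,v_+]}$ satisfies both constraints with equality and has $M(\xi_\infty)=M_\infty$. Since $s$ is decreasing and strictly convex, $Q$ is strictly concave, with zeros at $v_\pm$. Every profile therefore satisfies

$$\Delta:=M(\xi)-M_\infty\ge\int Q(\xi_\infty-\xi)\,dm=\int|Q|\,|\xi-\xi_\infty|\,dm,\tag{22}$$

with equality when $\int s\xi\,dm=1$.

Outside any neighborhood of $v_\pm$, $|Q|$ dominates a positive multiple of $1+s$. So $\Delta\to0$ forces $\xi\to\xi_\infty$ in $L^1((1+s)m)$, and then $\int U\xi\,dm\ge\int U\xi_\infty\,dm-o(1)$.

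Next, $\sin\pi t\le\pi(1-t)$ gives $\phi(t)\ge-\log(1-t)-h_2(t)$, where $h_2$ is the binary entropy. The integral of $h_2(\xi)$ over $[v_-,v_+]$ tends to zero. On that interval $m$ is a probability measure, so Jensen's inequality and (22) give $\int_{v_-}^{v_+}\log(Q(1-\xi))\,dm\le\log\Delta$. Altogether,

$$\mathcal I(\xi)\ge\log(C_\infty/\Delta)-o(1)\qquad(\Delta\to0).\tag{23}$$

For a matching construction, fix $\eta>0$ and take $\xi=1-t/\max\{Q,\eta\}$ on $[v_-,v_+]$, with $t$ small. Restore equality in both constraints by setting $\xi=1/2$ on two outside intervals adjacent to $v_-$ and $v_+$. The mean of $s$ over the removed mass lies strictly between $s(v_+)$ and $s(v_-)$. The inverse function theorem therefore gives positive interval lengths of order $t$. As $t\to0$,

$$\Delta\le t+O(t^2),\qquad\mathcal I(\xi)=-\log t+\int_{v_-}^{v_+}\big(U+\log\max\{Q,\eta\}\big)dm+o(1).\tag{24}$$

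**Step 4: conclusion.** Comparing $\xi_\lambda$ with the profiles in (24) shows that $M(\xi_\lambda)\to M_\infty$ as $\lambda\to\infty$. By (23), $\mathcal I(\xi_\lambda)\to\infty$. Together with (9) and $\mathcal I(\xi_0)=0$, this shows that $\lambda\mapsto\mathcal I(\xi_\lambda)$ is a bijection of $[0,\infty)$. Since $\xi_\lambda$ minimizes $\mathcal I+\lambda M$, Proposition 1 follows. For $\lambda=0$ we also use that the minimizer is unique, by strict convexity.

Equation (12) follows from (9). Equation (13) follows from (23) and (24) on letting $\eta\to0$.

For (11), take $\lambda=0$ and $G(z)=\int\frac{p(y)}{y-z}dy$. Since $f=hp$ and $w\equiv1$, (20) reads

$$F(z)=1+SG(z)=F(0)\,e^{h(z)G(z)+\kappa z},\qquad F(0)=1+SM^*(0).$$

With $Y=q(t)F(-t)$, this becomes

$$\kappa t+q(t)-1-\log q(t)=\log F(0)+(Y-1-\log Y).$$

The last bracket is nonnegative. It vanishes for some $t>0$, because $Y$ varies continuously from $0$ to $\infty$. ∎

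## Appendix C: Proof of Theorem 2

We use two published results.

**(T)** [16] If a law on $\mathbb R^n$ has relative entropy $K$ with respect to the standard Gaussian law, the two can be coupled with mean squared distance at most $2K$.

**(MP)** [17] Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^n$, with $n/d\to\tau>0$. Let $t_1,\dots,t_d$ be real numbers whose empirical law converges weakly to a probability law $\vartheta$. Then the spectral law of $\frac1n\sum t_ig_ig_i^\top$ converges almost surely. The Stieltjes transform $G$ of the limit satisfies

$$-\frac1{G(z)}=z-\frac1\tau\int\frac{t\,\vartheta(dt)}{1+tG(z)},\qquad\operatorname{Im}z>0.$$

Fix $\tau$ and consider one block, conditionally on its past. In both versions of SSP, the counts $R_k$ are i.i.d. with mean $r$. Given the counts, the delivered directions are i.i.d. with a law $\mathbb P$ whose density with respect to the uniform law is $O(N)$.

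**Step 1: selected directions are nearly Gaussian.** Let $g\sim\mathcal N(0,I)$. The law $\mathbb Q$ of $W^{1/2}g/|W^{1/2}g|$ has density $(\det W)^{-1/2}\omega(u)^{-d/2}$. By (20) and (21), $\frac1d\operatorname{tr}W\to1$ and $-\frac1d\log\det W\to\rho$. Hence

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac d2\,\mathbb E_{\mathbb P}\log\omega+o(d).$$

We show that this relative entropy is $o(d)$. If $\rho=0$, then $\omega\equiv1$. If $\rho>0$, let $W_\theta=(1-\theta)W+\theta I$ with $\theta\in(0,1)$, and let $\mathbb Q_\theta$ be the corresponding law.

Under $\mathbb Q_\theta$, $u^\top W_\theta^{-1}u\to1$ in probability, and $\omega\le1+C\theta$ with probability tending to one. By concavity, $-\frac1d\log\det W_\theta\le(1-\theta)\rho+o(1)$. A change of measure shows that the uniform probability of $\{\omega\le1+C\theta\}$ is at least $N^{-(1-\theta)-o(1)}$, which is much larger than $1/N$. In both versions of SSP, this event therefore has $\mathbb P$-probability tending to one. Since $\omega$ is bounded and $\theta$ is arbitrary, $\mathrm{KL}(\mathbb P\|\mathbb Q)=o(d)$.

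Reweight the law of $g$ by $d\mathbb P/d\mathbb Q$, evaluated at $W^{1/2}g/|W^{1/2}g|$, and apply (T). This couples $u\sim\mathbb P$ with a vector $y\sim\mathcal N(0,W/d)$ so that $\mathbb E|u-y|^2\to0$. By (4), replacing all delivered directions by such independent Gaussian vectors changes $J^\circ$ by $o(d)$ in expected trace norm.

**Step 2: separating measurement from prediction.** Make this replacement, and let $A=\tilde J+S\sum_{j\le n}y_jy_j^\top$, where $n\le BL$ is the number of deliveries. By the standard bound on the norm of a Gaussian matrix, each moment of $\|A\|$ is bounded uniformly in $d$ and $\tau$.

Every intermediate information matrix $J$ satisfies $I\preceq J\preceq A$. A prediction step subtracts $(1-\alpha)(J^2-J)$, up to an error of operator norm at most $(1-\alpha)^2\|A\|^3$. Also $\|A-J\|_1\le C\tau d\|A\|^2$ and $L(1-\alpha)\to\kappa\tau$. Summing over the block,

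$$\mathbb E\|J^\circ-A+\tau h(A)\|_1\le(C\tau^2+o(1))\,d.$$

Let $a_i$ be the ordered eigenvalues of $A$, so that $\sum|a_i-x_i|\le n\|A\|$. The $\ell_1$ distance between ordered spectra is at most the trace distance, and ordering minimizes it among all matchings. Let $\varepsilon_d(\tau)$ be the expected trace norm of the reset, divided by $d$. It follows that

$$\varepsilon_d(\tau)\le\frac1d\,\mathbb E\sum_i|a_i-x_i-\tau h(x_i)|+C\tau^2+o(1).\tag{25}$$

Since $n/d\to\tau$ in $L^1$, we may take $n=\lceil\tau d\rceil$ here.

**Step 3: the spectral shift of a block.** Let $\Xi(x)=\#\{a_i>x\}-\#\{x_i>x\}$, which lies in $[0,n]$. We claim that

$$\lim_{\tau\to0}\limsup_{d\to\infty}\mathbb E\int\Big|\frac{\Xi(x)}n-f(x)\Big|\,dx=0.\tag{26}$$

Fix $x\in(x_-,x_+)$ outside the countable set of quantiles, and let $Y=(y_1,\dots,y_n)$. Compute the inertia of

$$\begin{pmatrix}\tilde J-x&\sqrt S\,Y\\ \sqrt S\,Y^\top&-I\end{pmatrix}$$

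from each of its two Schur complements. This shows that $\Xi(x)$ is the number of eigenvalues below $-1$ of

$$SY^\top(\tilde J-x)^{-1}Y=\frac1d\sum_{i=1}^d\frac{Sw(x_i)}{x_i-x}\,g_ig_i^\top,$$

where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^n$. By (MP), the limiting Stieltjes transform $G_\tau$ of this matrix satisfies

$$-\frac1{G_\tau(z)}=z-S\int\frac{p(y)\,dy}{(y-x)/w(y)+\tau SG_\tau(z)}.$$

As $\tau\to0$, the number $\tau SG_\tau(z)$ tends to zero within the upper half-plane, because $|G_\tau|\le1/\operatorname{Im}z$. The map $y\mapsto(y-x)/w(y)$ vanishes only at $x$ and is a local diffeomorphism there. So the image of $p$ under it has a smooth density near zero, equal to $w(x)p(x)$ at zero. By the Plemelj formula, the integral tends to

$$\mathrm{p.v.}\!\int\frac{w(y)p(y)}{y-x}\,dy-\mathrm i\pi w(x)p(x).$$

Write $F_x=F(x+\mathrm i0)$. By (20), $G_\tau(z)\to(\overline{F_x}-1-z)^{-1}$. This is the transform of the Cauchy law with center $\operatorname{Re}F_x-1$ and scale $\operatorname{Im}F_x>0$. Its mass below $-1$ is $\frac1\pi\arg F_x=f(x)$.

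Bounded convergence now gives (26) on $(x_-,x_+)$. The contribution from outside vanishes because $\mathbb E\int\Xi/n=\mathbb E\operatorname{tr}(A-\tilde J)/n\to S=\int f$.

**Step 4: conclusion.** The normalized sum in (25) is the $L^1$ distance between the empirical tail functions of $(a_i)$ and of $(x_i+\tau h(x_i))$. The first tail exceeds that of $(x_i)$ by $\Xi/d$. As $d\to\infty$, the second exceeds it by $\tau hp+o(\tau)=\tau f+o(\tau)$ in $L^1$, since $p$ is continuous with compact support. So (26) gives $\limsup_d\varepsilon_d(\tau)=o(\tau)$.

By rotation invariance, this bound is the same in every block. Let $e_j$ be the expected trace distance between the true and virtual information matrices at the start of block $j$, divided by $d$. By (4), $e_{j+1}\le\alpha^Le_j+\varepsilon_d(\tau)$.

Within a block, the MSE rises by at most $L(1-\alpha)$. Also $\frac1d\operatorname{tr}\tilde J^{-1}\to M(\xi_\lambda)=M^*(\rho)$. Therefore

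$$\limsup_{d\to\infty}\bar M_\delta\le M^*(\rho)+\kappa\tau+\frac{o(\tau)}{1-e^{-\kappa\tau}}.$$

Let $\tau\to0$ slowly and combine with Theorem 1. ∎

## Appendix D: Proof of Theorem 3

Write $\varrho=(\log N)/d$. All estimates below are uniform over the schemes considered.

**Step 1: a first-order formula.** Let $X_k$ have covariance $J^{-1}$, with $J\succeq I$, and condition on blind measurements in slots $k+1,\dots,k+t$. Let $\Sigma_t$ be the resulting covariance of $X_k$, and $C_t$ its cross-covariance with $X_{k+t}$. Conditioning first on $X_k$ shows that $\Sigma_t=(J+\Omega_t)^{-1}$ and $C_t=\Sigma_tK_t$, where $\Omega_t\succeq0$ and $K_t$ do not depend on $J$.

Put $D_t=C_tC_t^\top$. Measurements with direction matrix $H$ in slot $k$ lower $\operatorname{tr}\hat V_{k+t}$ by

$$\operatorname{tr}\big[(S^{-1}I+H^\top\Sigma_tH)^{-1}H^\top D_tH\big].\tag{27}$$

We have $\|\Sigma_t\|\le1$. Comparing (27) with (4), for one measurement of vanishing SNR, gives $\|D_t\|\le\alpha^t$. By the resolvent identity, $\Sigma_t$ and $D_t$ are then Lipschitz in $J$ in trace norm, with constants $1$ and $2\alpha^t$.

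For a symmetric matrix $A$, write $A^\circ=A-\frac{\operatorname{tr}A}dI$. If $H$ has independent uniform columns, the entries of $H^\top A^\circ H$ are sub-Gaussian with scale $O(\|A\|/\sqrt d)$, by concentration on the sphere. Given the past, $H_k$ has density at most $N^B$ with respect to this law. So the entries of $H_k^\top A^\circ H_k$ have second moments $O(\|A\|^2\varrho)$.

Expand (27) to first order in $H^\top\Sigma_t^\circ H$ and $H^\top D_t^\circ H$. The blind future is independent of $H_k$, so the remainder has mean $O(\alpha^t\varrho)$. With $\beta_t=(S^{-1}+\operatorname{tr}\Sigma_t/d)^{-1}$, define

$$\Pi(J)=\frac1d\sum_{t\ge0}\mathbb E\Big[\beta_tD_t^\circ-\beta_t^2\,\frac{\operatorname{tr}D_t}d\,\Sigma_t^\circ\Big].$$

This matrix is traceless, and $\Pi(OJO^\top)=O\Pi(J)O^\top$ for orthogonal $O$. Since $d(1-\alpha)$ is bounded below, $\Pi$ is bounded in operator norm and Lipschitz in trace norm. In particular,

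$$\|\Pi(J)\|\le C,\qquad\|\Pi(J)-\Pi(J')\|_2^2\le C\|J-J'\|_1.\tag{28}$$

Now telescope over the schemes that follow $\delta$ before slot $k$ and are blind from slot $k$ on. The zeroth-order terms cancel, and the linear term has mean zero for blind directions. We obtain

$$M_{\rm blind}^T-M_\delta^T=\frac1T\sum_{k<T}\mathbb E\operatorname{tr}\big[H_k^\top\Pi(J_k)H_k\big]+O(\varrho)+O(d/T).\tag{29}$$

**Step 2: the best of $N$ directions.** Uniformly over traceless symmetric $\Pi$ with $\|\Pi\|\le C$,

$$\mathbb E\max_{n\le N}u_n^\top\Pi u_n=\Big(\frac{2\|\Pi\|_2}{\sqrt d}+o(1)\Big)\sqrt\varrho.\tag{30}$$

To see this, pass to a subsequence with $\|\Pi\|_2/\sqrt d\to\gamma$, and write $u_n=g_n/|g_n|$ with $g_n$ standard Gaussian. For fixed $\theta$,

$$\log\mathbb E\,e^{\theta\sqrt\varrho\,g^\top\Pi g}=(\theta^2\gamma^2+o(1))\log N.$$

By the Gärtner–Ellis theorem, $g^\top\Pi g/\sqrt{d\log N}$ has large deviations at speed $\log N$ with rate $x^2/(4\gamma^2)$. If $\gamma=0$, the rate is infinite away from zero. The maximum of $N$ copies therefore tends to $2\gamma$ in probability.

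Also $\max_n\big||g_n|^2/d-1\big|\to0$ in probability, because $\log N=o(d)$. Sub-Gaussianity on the sphere gives uniform integrability, and (30) follows.

**Step 3: comparison with the blind filter.** Let $\mathcal D_k$ denote the messages sent up to slot $k$ in part (ii), and let it be trivial in part (i). Fix $K>0$, put $n=\lceil Kd\rceil$, and let $k\ge n$.

Given $\mathcal D_{k-n}$, the directions delivered in slots $k-n,\dots,k-1$ have density at most $N^{Bn}$ with respect to independent uniform directions. Conditioning on $n\ell$ more bits adds at most $n\ell\log2$ to the expected relative entropy. Given $\mathcal D_k$, that expected relative entropy is thus $o(d^2)$.

Attach independent $\chi_d$ radii to the directions and apply (T) conditionally on $\mathcal D_k$. This couples them with independent uniform directions $u_j^0$, which are also independent of $\mathcal D_k$. The bounds $|u-u^0|\le2|g-g^0|/|g^0|$ and $\mathbb E|g^0|^{-2}=1/(d-2)$ give $\mathbb E\sum_j|u_j-u_j^0|=o(d)$.

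Use the $u_j^0$ to continue an independent blind filter from slot $k-n$, and call the result $J_k^0$. By (4), both filters always satisfy $\|J-I\|_1\le BS/(1-\alpha)=O(d)$. Applying (4) again,

$$\frac1d\,\mathbb E\|J_k-J_k^0\|_1\le Ce^{-\kappa BK}+o(1).$$

Since $K$ is arbitrary, (28) yields

$$\limsup_{k\to\infty}\mathbb E\|\Pi(J_k)-\Pi(J_k^0)\|_2=o(\sqrt d).\tag{31}$$

**Step 4: part (i).** Each selected direction contributes to (29) at most the maximum in (30). Selecting the maximizer in each of $B$ groups of $\lfloor N/B\rfloor$ SNs attains this bound up to $o(\sqrt\varrho)$. By (31), the optimal gain is $(c^{(d)}+o(1))\sqrt\varrho$, where

$$c^{(d)}=\frac{2B}{\sqrt d}\lim_{k\to\infty}\mathbb E\|\Pi(J_k^0)\|_2.$$

The limit exists by (4), and $c^{(d)}$ does not depend on $N$.

We may therefore identify $\lim c^{(d)}$ along any admissible sequence of network sizes. By Theorems 1 and 2 and (12), if $\varrho\to0$ slowly enough, the optimal gain is $(2c_0+o(1))\sqrt\varrho$. Hence $c^{(d)}\to2c_0$, which proves (i).

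**Step 5: part (ii).** Given $\mathcal D_k$, the matrix $H_k$ is independent of $J_k$. So $\Pi(J_k)$ in (29) may be replaced by $\bar\Pi_k=\mathbb E[\Pi(J_k)\mid\mathcal D_k]$.

The matrix $J_k^0$ is independent of $\mathcal D_k$ and has a rotation-invariant law. Since $\Pi$ is traceless and commutes with rotations, $\mathbb E[\Pi(J_k^0)\mid\mathcal D_k]=0$. Thus (31) gives $\limsup_k\mathbb E\|\bar\Pi_k\|_2=o(\sqrt d)$.

The current directions are independent of $\bar\Pi_k$, so (30) bounds the gain in (29) by $o(\sqrt\varrho)$. ∎
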